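# Reconstructing Latent Orderings from $d$ Eigenvectors: Gaussian Noise Thresholds for Circulant Robinson Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral ordering embeds items with a few Laplacian eigenvectors and reads a latent ordering from the resulting curve. Experiments suggest that additional eigenvectors make it more robust to noise. We determine by how much, for circulant Robinson matrices of odd size $n$ with a fixed decay profile and bandwidth $k=n^\gamma$, $1/4<\gamma<3/4$. The noise is Gaussian of level $\sigma$, and the degrees are equalized additively. For each fixed $d\ge2$, the threshold for placing every item within $o(n)$ of its position from $d$ eigenvectors is, up to polylogarithmic factors,

$$\sigma_d=\frac{k}{\sqrt n}\left(\frac{k^2}{n^{3/2}}\right)^{\frac{4}{3d-2}} .$$

Below it, a polynomial time algorithm succeeds. Above it, every estimator that sees only the embedding misplaces some item by $n/20$. With $O(\log n)$ eigenvectors, the threshold is the Baik–Ben Arous–Péché threshold, with its exact constant. The gain over $d=2$ occurs where the leading eigenvectors are almost orthogonal to their noiseless counterparts.

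## 1 Introduction

In seriation, $n$ items have unknown positions along a line or a circle, and their similarity decays with distance. The task is to find the positions from a shuffled, noisy similarity matrix. Circular instances arise in the assembly of bacterial genomes and in tomography with unknown viewing angles.

The standard spectral method for the circular problem maps the items to the plane with two Laplacian eigenvectors and sorts them by angle. Recanati, Kerdreux and d'Aspremont (2018) analyzed it on noiseless circulant Robinson matrices. They also observed that the embedding in $d>2$ dimensions is a filament, and that following it withstands much more noise than the planar method. Their evidence for this second claim was numerical. We ask how much noise $d$ eigenvectors can withstand, in the following model.

**Definition 1.1.** Fix $\gamma\in(1/4,3/4)$ and a non-increasing $\varphi:[0,\infty)\to[0,1]$ with $0<\int s^2\varphi(s)\,ds<\infty$. Let $n=2p+1$ and $k=n^\gamma$, and write $|i-j|$ for the cyclic distance on $\mathbb Z_n$. For $\sigma=\sigma(n)>0$, set

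$$A_{ij}=\varphi(|i-j|/k),\qquad Y=A+\sigma W .$$

Here $W$ is a GOE matrix: it is symmetric, with independent centered Gaussian entries of variance 1 above the diagonal and 2 on it. We observe $(Y_{\pi^*(i)\pi^*(j)})_{i,j}$, where $\pi^*$ is a uniformly random permutation.

This includes banded and exponentially decaying similarities. The rows of $A$ have equal sums, and we restore this property after adding noise.

**Definition 1.2.** Let $H=I-\mathbf 1\mathbf 1^T/n$. Let $u_1,u_2,\dots$ be the unit eigenvectors of $HYH$ on $\mathbf 1^\perp$, by decreasing eigenvalue, with independent random signs. The $d$-dimensional Laplacian embedding ($d$-**LE**) maps position $i$ to

$$y_i=\sqrt n\,(u_1(i),\dots,u_d(i))^T\in\mathbb R^d .$$

For large $\mu$, the matrix $HYH+\mu\mathbf 1\mathbf 1^T$ is non-negative and has constant degrees. The $u_\alpha$ are the first non-trivial eigenvectors of its Laplacian, normalized or not.

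An estimator *based on the $d$-LE* sees the points $(y_{\pi^*(i)})_i$ and returns a permutation $\hat\pi$. It may be randomized, and it may use $n,k,\varphi,\sigma$ and the eigenvalues of $HYH$. In particular it may rescale the coordinates. Its error is

$$\operatorname{err}(\hat\pi)=\min_g\max_i|g(\hat\pi(i))-\pi^*(i)|,$$

where $g$ ranges over the rotations and reflections of $\mathbb Z_n$.

We find the noise level at which error $o(n)$ becomes impossible, for each $d$. For constant $\sigma$, the answer takes a simple form. The $d$-LE suffices if $\gamma>\gamma_d$ and does not if $\gamma<\gamma_d$, where

$$\gamma_d=\frac12+\frac{2}{3(d+2)} .$$

Thus $\gamma_2=2/3$, $\gamma_3=19/30$ and $\gamma_{10}=5/9$. Every additional eigenvector gains a power of $n$.

Section 2 reviews earlier work. Section 3 states the thresholds and describes the shape of the noisy embedding. Section 4 gives the recovery algorithm. All proofs are in the Appendix.

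## 2 Related Work

### 2.1 Spectral Ordering under Noise

Atkins, Boman and Hendrickson (1998) solved noiseless linear seriation with the Fiedler vector. Coifman et al. (2008) used the following planar method for circular orderings.

> **Algorithm 1: Angular sorting** (Coifman et al., 2008)
>
> **Input:** one point of $\mathbb R^2$ per item.
> **Output:** the ranks of the polar angles of these points.

Recanati et al. (2018) bound the effect of noise on the 2-LE with the Davis–Kahan theorem. Giraud, Issartel and Verzelen (2021) and Natik and Smith (2021) give statistical guarantees for the circular and linear methods. These analyses show that the noisy eigenvectors stay close to the noiseless ones. Proposition 3.3 shows that this is false in the regime where extra dimensions help. Cai and Ma (2024) prove that Fiedler ordering is suboptimal for noisy Toeplitz matrices, and replace it by a non-spectral method.

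### 2.2 Ordering from the Whole Matrix

Berenfeld, Carpentier and Verzelen (2024) study statistical and computational rates for Toeplitz seriation. For a dense cycle planted in a random graph, Mao, Wein and Zhang (2023) locate the low-degree recovery threshold up to an arbitrarily small power of $n$. At constant edge densities it is $k\approx\sqrt n$, and they reach it by counting self-avoiding walks.

These estimators use the whole matrix. Our question is what survives in a few eigenvectors. In our model, $O(\log n)$ of them reach the same scale.

### 2.3 Eigenvectors of Deformed Random Matrices

A single spike $\nu$ separates from the spectrum of $\sigma W$ when $\nu>\sigma\sqrt n$. This is the BBP transition (Baik, Ben Arous and Péché, 2005; Féral and Péché, 2007). Our matrix has polynomially many, closely spaced spikes.

Benigni (2017) finds the variance profile of *bulk* eigenvectors of deformed Wigner matrices with a regular deformation. We need a profile at an edge where the density of the deformation diverges, and derive it in Appendix B. We use the minor identities of Erdős, Schlein and Yau (2009) and Tao and Vu (2010), and the function that describes free convolution in Biane (1997).

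Chakraborty and Luh (2026) study random subgraphs of a circulant band graph. There too, the leading eigenvectors change when the random couplings between Fourier modes reach the gaps. Their noise lies inside the band, and degree fluctuations then localize the eigenvectors. Our noise affects all entries, and the eigenvectors remain extended.

### 2.4 Embedding a Curve

A generic curve in $\mathbb R^3$ has no double points (Whitney, 1936), and logarithmically many random projections preserve a smooth manifold (Baraniuk and Wakin, 2009). Bates (2014) bounds the number of noiseless Laplacian eigenfunctions needed to embed a manifold. In our problem, the noise itself acts as the random projection. It also sets the length and thickness of the curve. Our algorithm uses distances in a neighborhood graph, an idea from Isomap (Tenenbaum, de Silva and Langford, 2000).

## 3 Spectral Properties of Noisy Circular Robinson Matrices

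### 3.1 Noise Thresholds

The eigenvalues of $A$ are

$$\nu_m=\sum_{t=-p}^p\varphi(|t|/k)\cos(2\pi mt/n),\qquad 0\le m\le p .$$

For $m\geq1$, the value $\nu_m$ belongs to the sine and the cosine of frequency $m$. Define

$$\sigma_d=\frac{k}{\sqrt n}\left(\frac{k^2}{n^{3/2}}\right)^{\frac4{3d-2}},\qquad \sigma_\infty=\frac{\nu_1}{\sqrt n}.$$

The first threshold $\sigma_2=k^3/n^2$ has the order of the gap $\nu_1-\nu_2$. The BBP threshold $\sigma_\infty$ has order $k/\sqrt n$. All results below are in the setting of Definitions 1.1 and 1.2, with $n\to\infty$.

**Theorem 3.1 (Fixed dimension).** *For each $d\ge2$ there is $C=C(d,\varphi,\gamma)$ such that:*

1. *If $\sigma\le\sigma_d(\log n)^{-C}$, a polynomial time estimator based on the $d$-LE has error $o(n)$ with probability tending to one.*
2. *If $\sigma\ge\sigma_d(\log n)^{C}$, every estimator based on the $d$-LE has error greater than $n/20$ with probability tending to one.*

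**Theorem 3.2 (Logarithmic dimension).** *For each $\delta\in(0,1)$ there is $C=C(\delta,\varphi,\gamma)$ such that:*

1. *If $\sigma\le(1-\delta)\sigma_\infty$ and $C\log n\le d\le\log^2n$, a polynomial time estimator based on the $d$-LE has error $o(n)$ with probability tending to one.*
2. *If $\sigma\ge(1+\delta)\sigma_\infty$ and $d\le\log^2n$, every estimator based on the $d$-LE has error greater than $n/20$ with probability tending to one.*

The negative statements place no limit on computation.

### 3.2 Shape of the Embedding

Two numbers govern the geometry:

$$M=\max\{1,(\sigma/\sigma_2)^{2/3}\},\qquad \varepsilon=\sigma\sqrt n/k .$$

Informally, each leading eigenvector is a random mixture of about $M$ low frequencies, plus white noise of relative size $\varepsilon$. The embedding is then a tangled filament of length $M$ and thickness $\varepsilon$.

Cut the filament into $M/\varepsilon$ pieces of size $\varepsilon$. Two distant pieces touch with probability about $\varepsilon^d$. The expected number of contacts should therefore be

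$$M^2\varepsilon^{d-2}=(\sigma/\sigma_d)^{d-2/3}\qquad(\sigma\ge\sigma_2).\tag{1}$$

The proofs make this count rigorous. They also show that two items in contact can be exchanged at almost no cost in likelihood, which gives the lower bounds. The next result describes the filament.

**Proposition 3.3.** *Fix $\delta\in(0,1)$. There is $C$ such that, if $M\ge(\log n)^{2C}$, $\theta:=\sigma/\sigma_\infty\le1-\delta$ and $d\le\log^2 n$, the following hold with probability tending to one.*

1. *Each of $u_1,\dots,u_d$ has squared projection at most $(\log n)^C/M$ on each frequency.*
2. *If $d\ge\log n$, there is a deterministic $w_*$ of order $n/M$ such that, uniformly in $i\ne j$,*

$$\frac{\|y_i-y_j\|^2}{2d}=1-(1-\theta^2)\,\psi\!\left(\frac{|i-j|}{w_*}\right)+O\!\left(\sqrt{\frac{\log n}{d}}\right)+o(1),\qquad \psi(s)=(1+s)e^{-s}.$$

The noiseless eigenvectors are thus lost, while proximity in the embedding still reflects proximity on the circle.

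## 4 Recovering the Ordering on a Tangled Filament

Like Recanati et al. (2018), we build a new similarity from neighborhoods in the $d$-LE and finish with Algorithm 1. In place of their local line fits and second eigendecomposition, we use two breadth-first searches.

> **Algorithm 2: Ordering along a filament**
>
> **Input:** one point of $\mathbb R^d$ per item, and a radius $r$.
>
> 1. Form the graph $\mathcal G$ joining items whose points are within distance $r$.
> 2. Choose any item $o$. Set $f(i)=\operatorname{dist}_{\mathcal G}(o,i)$ and $f_*=\max_i f(i)$.
> 3. Choose $o'$ with $f(o')=\lfloor f_*/2\rfloor$. Set $f'(i)=\operatorname{dist}_{\mathcal G}(o',i)$.
> 4. Run Algorithm 1 on the points $\big(\cos(\pi f(i)/f_*),\cos(\pi f'(i)/f_*)\big)$.
>
> **Output:** the resulting permutation.

In fixed dimension, $r$ is $\varepsilon$ times a power of $\log n$. In logarithmic dimension, $r^2=d(1+\theta^2)$. At small noise levels we keep only two or three coordinates, as specified in Appendix D. The following deterministic lemma, with items indexed by position, says what the graph must satisfy.

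**Lemma 4.1.** *Let $1\le h\le w_1\le w_2=o(n)$, with $h$ an integer, and let $s=\lceil w_1/h\rceil$. Suppose that:*

- *(H1) all pairs with $|i-j|\le h$ are adjacent in $\mathcal G$;*
- *(H2) all adjacent pairs satisfy $|i-j|\le w_1$;*
- *(H3) all pairs at graph distance at most $s$ satisfy $|i-j|\le w_2$.*

*Then Algorithm 2 has error $O(w_2)$.*

## 5 Conclusion

For noisy circulant Robinson matrices in the range of Definition 1.1, each embedding dimension has its own noise threshold. These thresholds run from the eigengap at $d=2$ to the BBP threshold at $d$ of order $\log n$. Extra dimensions help by giving a long, thick filament room to avoid itself.

The proofs use Gaussian noise, circulant structure and additive degree normalization. The lower bounds concern the worst displacement, and do not exclude a good Kendall-Tau score above $\sigma_d$. Average error, linear orderings and other noise models are left open.

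---

# Appendix

**Notation.** Let $\ell=\log n$. Throughout, $d\le\ell^2$ and $n$ is large. We write $f\lesssim g$ for $f\le Cg$, $f\asymp g$ for bounds in both directions, and $f\prec g$ or $f=O_\prec(g)$ for $|f|\le\ell^Cg$. Constants may depend on $\varphi,\gamma,\delta$, and on $d$ when $d$ is fixed. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We intersect polynomially many such events without comment.

Put $\kappa=\sigma_2=k^3/n^2$, $\eta=\kappa M^2$, $\theta=\sigma/\sigma_\infty$ and $\Delta_m=\nu_1-\nu_m$. Let $X$ be the restriction of $HYH$ to $\mathbf 1^\perp$, with eigenvalues $\lambda_1>\dots>\lambda_{n-1}$. In the real Fourier basis,

$$X=\operatorname{diag}(a_1,\dots,a_{n-1})+\sigma W .$$

Here $a_1\ge a_2\ge\cdots$ lists each of $\nu_1,\dots,\nu_p$ twice, and $W$ now denotes a GOE matrix of size $n-1$.

Let $C_m\in\mathbb R^{2\times d}$ hold the coordinates of $u_1,\dots,u_d$ at frequency $m$, and let $Q_m=C_m^TC_m$. With $x_i=2\pi i/n$ and $e(x)=(\cos x,\sin x)^T$,

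$$y_i=\sqrt2\sum_{m=1}^pC_m^Te(mx_i),\qquad\sum_mQ_m=I_d .\tag{2}$$

For large $q$, the Dirichlet kernel $D_q(x)=q^{-1}\sum_{m=1}^q\cos mx$ satisfies the elementary bounds

$$\begin{aligned}&1-D_q(x)\asymp\min(1,q|x|)^2,\qquad 1+D_q(x)\gtrsim1&&(|x|\le\pi),\\ &|D_q^{(j)}(x)|\lesssim q^{j-1}&&(\pi/2\le x\le3\pi/2,\ j=0,1,2).\end{aligned}\tag{3}$$

## A Proof of Lemma 4.1

Give each oriented edge its signed displacement in $[-w_1,w_1]$. By (H3) and induction, a walk of at most $s$ edges has total displacement at most $w_2$ in absolute value. By (H1), positions within $w_1$ of each other are at graph distance at most $s$.

Take a shortest closed walk with non-zero displacement. One exists by (H1). Let $T$ be its length and $\omega n$ its displacement, with $\omega\ge1$. Since $n\le\lceil T/s\rceil w_2$, we have $s=o(T)$. This cycle is isometric in $\mathcal G$: a shortcut would split it into two shorter closed walks, one of which has non-zero displacement. Lift it to integers $(\xi_t)_{t\in\mathbb Z}$ with $\xi_{t+T}=\xi_t+\omega n$.

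Suppose $\xi_{t'}-\xi_t$ is within $w_1$ of $jn$. By isometry, $t'-t$ is within $s$ of some $qT$. Then $\xi_{t'}-\xi_t$ is within $w_2$ of $q\omega n$, so $q\omega=j$. The sequence $\xi$ tends to infinity by steps of at most $w_1$. Hence the case $j=1$ occurs, and $\omega=1$.

If $t'>t$ and $\xi_{t'}\le\xi_t$, some $t''\ge t'$ satisfies $|\xi_{t''}-\xi_t|\le w_1$. The case $j=0$ then gives $t'-t\le s$. Therefore

$$t'>t+s\ \Longrightarrow\ \xi_{t'}>\xi_t .\tag{4}$$

For $i\in\mathbb Z$ choose $t(i)$ with $|\xi_{t(i)}-i|\le w_1$ and $t(i+n)=t(i)+T$. Graph distances equal the cyclic distances between the $t(i)$ modulo $T$, up to $2s$. Thus $f_*=T/2+O(s)$ and $t(o')\equiv t(o)\pm T/4+O(s)$. Up to rotation and reflection, the angle assigned to $i$ lifts to $2\pi(t(i)+O(s))/T$.

If $j$ is ranked before $i$ in this lift, then $t(j)\le t(i)+O(s)$. By (4) and the displacement bound, $j-i\le O(w_2)$. Sorting therefore inverts only pairs at distance $O(w_2)$. Up to a common shift, it moves each rank by $O(w_2)$. ∎

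## B Fourier Coefficients of the Leading Eigenvectors

In this section, coordinates refer to the Fourier basis.

### B.1 The noiseless spectrum

For $x>\nu_1$, let $F(x)=\sigma^2\sum_j(x-a_j)^{-2}$.

**Lemma B.1.** *Let $\bar m=\min(m,n/k)$. Then $\|A\|\asymp\nu_1\asymp k$, and*

$$\Delta_m\asymp\kappa\bar m^2\ \ (m\ge2),\qquad|\nu_{m+1}-\nu_m|\lesssim\kappa\bar m,\qquad|\nu_m|\lesssim n/m .$$

*For $1\le m=o(n/k)$ we have $\nu_0-\nu_m\sim c_\varphi\kappa m^2$, with $c_\varphi>0$. If $\kappa\le\sigma\le2\sigma_\infty$, then $M\lesssim n/k^{4/3}$, $\eta=\sigma\sqrt M\lesssim k^{1/3}$, and*

$$\begin{aligned}F(\nu_1+\zeta)&\gtrsim(\eta/\zeta)^{3/2}&&(0<\zeta\le\eta),\\ F(\nu_1+\zeta)&\le\theta^2+o(1)+C(\eta/\zeta)^{3/2}&&(\zeta\ge\eta).\end{aligned}\tag{5}$$

**Proof.** We have $\nu_0-\nu_m=\sum_t\varphi(|t|/k)(1-\cos(2\pi mt/n))$, and $\sum_t|t|^j\varphi(|t|/k)\asymp k^{j+1}$ for $j=0,1,2$. This gives the upper bounds on differences and, by dominated convergence, the asymptotic formula.

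Choose $s_0>0$ with $\varphi(s_0)>0$. Keeping the terms $|t|\le s_0k$ and using (3) gives $\nu_0-\nu_m\gtrsim\kappa\bar m^2$. This bounds $\Delta_m$ from below for $m$ larger than a constant, and the asymptotic formula covers the other $m$. Abel summation gives $|\nu_m|\lesssim n/m$.

The bounds on $M$ and $\eta$ follow from their definitions. For the first line of (5), keep the frequencies $m\le\max(1,\sqrt{\zeta/\kappa})$ and use $\sigma^2=\kappa^2M^3$. For the second, the frequencies $m>n/\sqrt k$ have $|\nu_m|\lesssim\sqrt k$ and contribute at most $\theta^2+o(1)$. The others contribute at most $C\sum_m\sigma^2(\zeta+\kappa m^2)^{-2}+O(k^{-1/2})$. ∎

### B.2 An upper bound

For $L\ge d$ and real $\lambda\ge\lambda_d$, define

$$z_L(\lambda)=\lambda-\sum_{\beta>L}\frac{\sigma^2}{\lambda-\lambda_\beta},\qquad s_L(\lambda)^2=\sigma^2+\sum_{\beta>L}\frac{\sigma^4}{(\lambda-\lambda_\beta)^2},\qquad \omega_L(\lambda)=\frac{\sigma^2}{\lambda-\lambda_{L+1}} .$$

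Note that $z_L'=s_L^2/\sigma^2$ and $\omega_L\le s_L$.

Let $S$ be a deterministic set of $b$ coordinates. Let $(\mu_\beta,u'_\beta)$ be the ordered eigenpairs of the minor of $X$ with $S$ removed, so that $\lambda_{\beta+b}\le\mu_\beta\le\lambda_\beta$. The vectors $g_\beta=W_{S,S^c}u'_\beta$ are independent standard Gaussians in $\mathbb R^b$.

We use a standard consequence of Bernstein's inequality and a net argument (Vershynin, 2018). If $B$ is a $q\times q'$ standard Gaussian matrix and $T$ is deterministic and diagonal with $\|T\|\le1$, then w.o.p.

$$\|B^TTB-(\operatorname{Tr}T)I\|\prec\sqrt{qq'}+q' .\tag{6}$$

**Lemma B.2.** *For deterministic $S$ and $L$, w.o.p., for all $\lambda\ge\lambda_d$,*

$$\Big\|\sum_{\beta>L}\frac{\sigma^2g_\beta g_\beta^T}{\lambda-\mu_\beta}-(\lambda-z_L)I\Big\|\prec\sqrt b\,s_L+b\,\omega_L,\qquad\Big\|\sum_{\beta>L}\frac{\sigma^4g_\beta g_\beta^T}{(\lambda-\mu_\beta)^2}\Big\|\prec s_L^2+b\,\omega_L^2 .$$

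**Proof.** The weights $f_q=\sigma^2/(\lambda-\mu_{L+q})$ are positive and decreasing, with $f_1\le\omega_L$ and $\sum f_q^2\le s_L^2$. By (6), the sum of the first $q$ matrices $g_\beta g_\beta^T-I$ with $\beta>L$ has norm $O_\prec(\sqrt{bq}+b)$, for all $q$. Abel summation bounds their weighted sum by

$$O_\prec\Big(\sqrt b\sum_qf_q/\sqrt q+bf_1\Big)=O_\prec(\sqrt b\,s_L+b\,\omega_L).$$

Interlacing gives $|\sum f_q-(\lambda-z_L)|\le b\,\omega_L$. The second bound follows from Abel summation with weights $f_q^2$, since the partial sums of $g_\beta g_\beta^T$ have norm $O_\prec(q+b)$. ∎

Set $L_0=\lceil\ell^3\rceil$, $z=z_{L_0}(\lambda)$ and $s=s_{L_0}(\lambda)$. Let $\tilde\lambda=\lambda+\mathrm i\sigma^2/s$ and $G=(\tilde\lambda-X)^{-1}$.

**Lemma B.3.** *W.o.p., for all $\lambda\ge\lambda_d$ and all $j$:*

- *(a) $1/G_{jj}=z-a_j+O_\prec(s)$ and $\sigma^2\operatorname{Tr}G=\lambda-z+O_\prec(s)$.*
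- *(b) $\sigma^2\sum_j|G_{jj}|^2\prec1$ and $\sigma^2\sum_j(|z-a_j|+s)^{-2}\prec1$.*
- *(c) $z\ge a_d-O_\prec(s)$.*
- *(d) If $\lambda=\lambda_\alpha$ with $\alpha\le d$, then $|u_\alpha(j)|\prec\sigma/(|z-a_j|+s)$.*

**Proof.** Take $S=\{j\}$, except in (c).

(a) Schur's formula reads $1/G_{jj}=\tilde\lambda-X_{jj}-\sigma^2\sum_\beta g_\beta^2/(\tilde\lambda-\mu_\beta)$. The terms $\beta\le L_0$ total $O_\prec(s)$, because $|\tilde\lambda-\mu_\beta|\ge\sigma^2/s$. In the other terms, replacing $\tilde\lambda$ by $\lambda$ costs $O_\prec(s)$ by the second bound of Lemma B.2. The first bound evaluates their sum. Also $|X_{jj}-a_j|\prec\sigma\le s$. The same splitting applies to $\operatorname{Tr}G=\sum_\beta(\tilde\lambda-\lambda_\beta)^{-1}$.

(b) W.o.p., $\sum_{\beta=d}^qg_\beta^2\ge(q-L_0+1)/2$ for all $q\ge L_0$. For $\beta\ge d$ we have $|\tilde\lambda-\mu_\beta|\le|\tilde\lambda-\lambda_{\beta+1}|$, and the right side increases with $\beta$. For $\beta\ge L_0$ it is at most $\sqrt2(\lambda-\lambda_{\beta+1})$. Abel summation gives

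$$1+\sigma^2\sum_\beta\frac{g_\beta^2}{|\tilde\lambda-\mu_\beta|^2}\ge\frac{s^2}{4\sigma^2}.\tag{7}$$

The left side equals $(GG^*)_{jj}/|G_{jj}|^2$. Since $\operatorname{Tr}GG^*\le(L_0+1)s^2/\sigma^4$, summing over $j$ proves the first bound. The second follows from (a).

(c) Take $S=\{1,\dots,d\}$. Compress $\lambda-X$ to the span of these coordinates and of the $u'_\beta$ with $\beta>L_0$. The compression has at most $d-1$ negative eigenvalues, and its second diagonal block is positive definite. The $d\times d$ Schur complement therefore has a non-negative eigenvalue. By Lemma B.2, this complement is $z-\operatorname{diag}(a_1,\dots,a_d)+O_\prec(s)$.

(d) The eigenvector equation gives, almost surely,

$$\lambda-X_{jj}=\sum_\beta\frac{\sigma^2g_\beta^2}{\lambda-\mu_\beta},\qquad u_\alpha(j)^{-2}=1+\sum_\beta\frac{\sigma^2g_\beta^2}{(\lambda-\mu_\beta)^2}.$$

The second identity and (7) give $s|u_\alpha(j)|\le2\sigma$. In the first, Cauchy–Schwarz bounds the terms $\beta\le L_0$ by $O_\prec(\sigma/|u_\alpha(j)|)$. Lemma B.2 then gives $|z-a_j|\prec s+\sigma/|u_\alpha(j)|$. ∎

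**Proposition B.4.** *If $\sigma\le2\sigma_\infty$, then w.o.p.*

$$\|C_m\|_F^2\prec\frac{M^3}{(M+m)^4}+\frac{\varepsilon^2}{n}\lesssim\frac1M\qquad\text{for all }m .$$

*If $d=2$, then also $\|C_m\|_F\prec\sigma/\Delta_m$ for $m\ge2$.*

**Proof.** By (c) and (d), $|u_\alpha(j)|\prec\sigma/(a_d-a_j)$ whenever $a_j<a_d$. This proves the last claim. Since $a_1-a_d\lesssim\kappa d^2$, it also proves the first claim when $\sigma<\kappa$, using the trivial bound for $m\lesssim d$.

If $\sigma\ge\kappa$, then $a_1-a_d\prec s$, so (c) becomes

$$z\ge a_1-O_\prec(s).\tag{8}$$

Put $\zeta=|z-a_1|+s$. By (8),

$$\zeta+a_1-a_j\prec|z-a_j|+s\le\zeta+a_1-a_j .$$

Then (b) gives $F(\nu_1+\zeta)\prec1$, and (5) gives $\eta\prec\zeta$. Now (d) yields $|u_\alpha(j)|\prec\sigma/(\eta+a_1-a_j)$, and Lemma B.1 concludes. ∎

### B.3 The variance profile

Assume $\kappa\le\sigma\le(1-\delta)\sigma_\infty$. By (5), the unique solution $z_*>\nu_1$ of $F(z_*)=1$ satisfies $z_*-\nu_1\asymp\eta$. Define

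$$v_m=\frac{2\sigma^2}{(z_*-\nu_m)^2}.$$

Then $\sum_mv_m=1$, and $v_m\asymp1/M$ for $m\le M$.

**Proposition B.5.** *There is a constant $c_0$ such that, if $M\ge\ell^{c_0}$ and $\sigma\le(1-\delta)\sigma_\infty$, then for every deterministic $(t_m)\in[-1,1]^p$, w.o.p.*

$$\Big\|\sum_mt_m(Q_m-v_mI)\Big\|\le1/\ell .$$

**Proof.** Let $\Lambda$ be a large power of $\ell$, and assume $M\ge\Lambda^6$. The exponents hidden in $\prec$ below do not depend on this power.

*Step 1: a self-consistent equation.* Let $\Theta(x)=x+\sigma^2\sum_j(x-a_j)^{-1}$. It is convex on $(\nu_1,\infty)$, with $\Theta'=1-F$. The frequencies $m\le M$ give $\Theta''\gtrsim\sigma^2M/\eta^3=1/\eta$ on $(\nu_1,z_*+\eta]$. Hence

$$|\Theta'(x)|=|1-F(x)|\gtrsim\min(1,|x-z_*|/\eta).\tag{9}$$

Let $\bar s\ge s(\lambda)$ and $\tilde z=z(\lambda)+\ell^{C}\bar s$. By (8), for a suitable $C$ we have $\tilde z-a_j\ge|z-a_j|+s$ for all $j$. Lemma B.3(a) gives

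$$|G_{jj}-(\tilde z-a_j)^{-1}|\prec\bar s\,|G_{jj}|/(\tilde z-a_j).$$

Summing over $j$, with Cauchy–Schwarz and Lemma B.3(a, b), we obtain

$$\Theta(\tilde z)=\lambda+O_\prec(\bar s).\tag{10}$$

*Step 2: few eigenvalues lie near the top.* Let $t=\Lambda^3\sigma^2/\eta\le\sigma$ and $\bar s=s(\lambda_d+t)$. On $[\lambda_d+t,\lambda_d+2t]$ we have $\bar s/2\le s\le\bar s$. As $\lambda$ crosses this interval, $\tilde z$ covers an interval of length at least $t\bar s^2/(4\sigma^2)$. By (10), $\Theta$ varies by $O_\prec(\bar s)$ on it. Comparing with (9),

$$\Lambda^3\bar s^2/\eta\prec\bar s+\sqrt{\eta\bar s},\qquad\text{so}\qquad\bar s\prec\eta\Lambda^{-2}.$$

At most $4t^2\bar s^2/\sigma^4\prec\Lambda^2$ indices $\beta>L_0$ satisfy $\lambda_\beta\ge\lambda_d-t$. So there is a deterministic $L$, with $L_0\le L\prec\Lambda^2$, such that $\lambda_{L+1}\le\lambda_d-t$ w.o.p. For all $\lambda\ge\lambda_d$ it follows that

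$$s_L\le2\bar s\prec\eta\Lambda^{-2},\qquad\omega_L\le\eta\Lambda^{-3}.\tag{11}$$

Put $\hat z_\alpha=z_L(\lambda_\alpha)$. We use in turn the monotonicity of $z_L$, the identity $z_L'=s_L^2/\sigma^2$, and (8) with $z_L\ge z_{L_0}$. This gives

$$\hat z_\alpha\ge z_L(\lambda_d)\ge z_L(\lambda_d+t)-O_\prec(\eta/\Lambda)\ge\nu_1-O_\prec(\eta/\Lambda).\tag{12}$$

*Step 3: one block.* Partition the frequencies into intervals of length of order $\Lambda^{5/2}$. Let $S$ be the coordinates of one interval, and $b=|S|$. Put $c^\alpha_\beta=\langle u_\alpha,u'_\beta\rangle$. The eigenvector equation reads

$$(\lambda_\alpha-X_{SS})u_{\alpha,S}=\sigma\sum_\beta c^\alpha_\beta g_\beta,\qquad c_\beta^\alpha=\frac{\sigma g_\beta^Tu_{\alpha,S}}{\lambda_\alpha-\mu_\beta}.$$

Let $B=(g_1,\dots,g_L)$ and $c^\alpha=(c^\alpha_\beta)_{\beta\le L}$. Proposition B.4 gives $\|u_{\alpha,S}\|\prec\sqrt b\,\sigma/\eta$. Substitute the second identity into the first for $\beta>L$. By Lemma B.2 and (11),

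$$\big\|\big((\hat z_\alpha-a_j)u_\alpha(j)\big)_{j\in S}-\sigma Bc^\alpha\big\|\prec\sigma\sqrt b\,\Lambda^{-1/2}.$$

The same bounds give

$$1-\|c^\alpha\|^2=\|u_{\alpha,S}\|^2+\sum_{\beta>L}(c_\beta^\alpha)^2\prec\frac b{\eta^2}(s_L^2+b\,\omega_L^2)\prec\Lambda^{-1}.$$

Since the $u_\alpha$ are orthonormal, $\langle c^\alpha,c^{\alpha'}\rangle=\delta_{\alpha\alpha'}+O_\prec(\Lambda^{-1})$. Now apply (6) to $B$. For deterministic $T_j\in[-1,1]$,

$$\sum_{j\in S}T_j(\hat z_\alpha-a_j)(\hat z_{\alpha'}-a_j)u_\alpha(j)u_{\alpha'}(j)=\sigma^2\delta_{\alpha\alpha'}\sum_{j\in S}T_j+O_\prec(\sigma^2b\,\Lambda^{-1/4}).\tag{13}$$

*Step 4: all blocks.* Apply (13) to the first block, with $T_j=1$ and $\alpha=\alpha'$. On this block $\nu_1-a_j\lesssim\eta/\Lambda$ and $|u_\alpha(j)|\prec\sigma/\eta$. Thus $\eta\prec|\hat z_\alpha-\nu_1|+\eta/\Lambda$. With (12) and $\Lambda$ large, this gives $\hat z_\alpha-\nu_1\ge\ell^{-C}\eta$.

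Lemma B.1 gives $|\nu_{m+1}-\nu_m|\lesssim(\eta+\Delta_m)/M$. So $\hat z_\alpha-a_j$ is constant on each block up to a relative error $O_\prec(\Lambda^{-1})$, and we may divide (13) by these factors.

Summing over blocks with $T_j=1$ and $\alpha=\alpha'$ gives $F(\hat z_\alpha)=1+O_\prec(\Lambda^{-1/4})$. By (9), $|\hat z_\alpha-z_*|\prec\eta\Lambda^{-1/4}$. Summing again, with $T_j=t_m$ at frequency $m$, bounds each entry of $\sum_mt_m(Q_m-v_mI)$ by $O_\prec(\Lambda^{-1/4})$. Since $d\le\ell^2$, a large enough $\Lambda$ completes the proof. ∎

We enlarge $c_0$ so that $M\ge\ell^{c_0}$ also implies $\max_m\|C_m\|\le\ell^{-3}$ in Proposition B.4.

## C Geometry of the Embedding

### C.1 Random phases

An orthogonal change of basis within each frequency commutes with $A$ and preserves the law of $X$. So (2) has the same law as

$$y_i=\sqrt2\sum_mC_m^TO_m^Te(mx_i),$$

where the $O_m$ are independent Haar elements of $O(2)$, independent of $(C_m)$. We condition on $(C_m)$, on the events of Appendix B, and write $\mathbb P_C$ for the conditional law. The conditional covariance of $y_i$ and $y_j$ is

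$$K(i-j)=\sum_mQ_m\cos\big(m(x_i-x_j)\big).$$

For $\sigma\le2\sigma_\infty$, Hoeffding's inequality and Proposition B.4 give, w.o.p.,

$$\|y_i-y_j\|^2\prec\sum_m\|C_m\|_F^2\min(1,m|i-j|/n)^2\prec(M|i-j|/n)^2+\varepsilon^2 .\tag{14}$$

### C.2 Proof of Proposition 3.3

Part 1 is contained in Proposition B.4. For part 2, write $z_*-\nu_1=c_\varphi\kappa M_*^2$, so that $M_*\asymp M$. Set $\tilde v_m=2\sigma^2(c_\varphi\kappa)^{-2}(M_*^2+m^2)^{-2}$. We claim that

$$\sum_m|v_m-2\sigma^2/z_*^2-\tilde v_m|\to0 .$$

Fix $R\geq1$. The range $m\le RM$ contributes $o(1)$, by the asymptotic formula of Lemma B.1. For $RM<m\le n/\sqrt k$, each term is $O(M^3/m^4+1/n)$. For larger $m$, each term is $O(M^3/m^4+1/(n\sqrt k))$. The sum is thus $O(R^{-3})+o(1)$, which proves the claim.

Since $z_*\sim\nu_1$, it follows that $\sum_m\tilde v_m=1-\theta^2+o(1)$. For $i\ne j$ we have $\sum_{m=1}^p\cos(m(x_i-x_j))=-1/2$, so the constant part of $v_m$ contributes $o(1)$ to $K$. The Fourier transform of $(1+x^2)^{-2}$ is proportional to $\psi(|\cdot|)$. Poisson summation and Proposition B.5 now give, with $w_*=n/(2\pi M_*)$,

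$$\|K(i-j)-(1-\theta^2)\psi(|i-j|/w_*)I\|=o(1)\qquad\text{uniformly in }i\ne j .$$

Under $\mathbb P_C$, the distance $\|y_i-y_j\|$ is a convex function of independent unit vectors of $\mathbb R^2$. It is $2\sqrt2$-Lipschitz, because $\sum Q_m=I$. By Talagrand (1995), such a function has sub-Gaussian deviations with an absolute constant. With probability $1-O(n^{-3})$ it is therefore within $O(\sqrt\ell)$ of its root mean square $(2\operatorname{Tr}(I-K(i-j)))^{1/2}$. A union bound concludes. ∎

### C.3 Probability of a contact

In this subsection $d$ is fixed, and $\rho(t)=\min(1,Mt/n)$. We begin with a local limit theorem.

**Lemma C.1.** *Fix $q$. Let $\Phi_m$ be linear maps from $2\times2$ matrices to $\mathbb R^q$, with $\|\Phi_m(O)\|\le\ell^{-2}$ on $O(2)$. Suppose $V=\sum_m\Phi_m(O_m)$ has covariance $\Sigma$ with $cI\preceq\Sigma\preceq CI$. Then, uniformly over Borel sets $E$,*

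$$\mathbb P(V\in E)=\mathbb P(\mathcal N(0,\Sigma)\in E)+o(\operatorname{vol}E)+O(n^{-\omega(1)}).$$

**Proof.** Condition on the determinants of the $O_m$. Then $\Phi_m(O_m)=B_m\omega_m$, where the $\omega_m$ are independent and uniform on the unit circle. By Hoeffding's inequality, the conditional covariance $\frac12\sum B_mB_m^T$ is $\Sigma+O(1/\ell)$ w.o.p.

The conditional characteristic function is $\prod_mJ_0(\|B_m^T\xi\|)$, where $J_0$ is the Bessel function. On compact sets it is uniformly $e^{-\xi^T\Sigma\xi/2}+o(1)$. We have $|J_0(x)|\le(1+c_1x^2)^{-1/4}$ for some $c_1>0$, and $\|B_m\|^2\le\tau$ for any fixed $\tau>0$. By concavity of the logarithm, the product is at most $(1+c_1\tau\|\xi\|^2)^{-c/(4\tau)}$ in absolute value. This is integrable for small $\tau$. By dominated convergence and Fourier inversion, the conditional density is uniformly within $o(1)$ of the Gaussian one. ∎

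Let $\mathcal I=\{1,\dots,\lfloor n/4\rfloor\}$ and $\mathcal J=\mathcal I+p$. These arcs are at distance at least $n/4$. Let $E_{ij}(r)$ be the event $\|y_i-y_j\|\le r$.

**Lemma C.2.** *Suppose $M\ge\ell^{c_0}$ and $\sigma\le\sigma_\infty/2$. Up to additive errors $n^{-\omega(1)}$:*

- *(a) For $i\ne j$, $\ \mathbb P_C(E_{ij}(r))\lesssim(r/\rho(|i-j|))^d$.*
- *(b) For distinct $(i,j),(i',j')\in\mathcal I\times\mathcal J$ and $t=\max(|i-i'|,|j-j'|)$, $\ \mathbb P_C(E_{ij}(r)\cap E_{i'j'}(r))\lesssim r^{2d}\rho(t)^{-d}$.*

**Proof.** Write $\xi=y_i-y_j$ and $\xi'=y_{i'}-y_{j'}$. In (a), consider the vector $\xi/\rho(|i-j|)$. In (b), consider $(\xi+\xi',(\xi-\xi')/\rho(t))$. Condition on the frequencies $m>M$, which only shift these vectors.

The remaining part has covariance $\sum_{m\le M}\Gamma_m\otimes Q_m$. Here $\Gamma_m$ is the Gram matrix of the corresponding combinations of the vectors $e(mx_i)$, and its entries are bounded. By Proposition B.5, this covariance is $(\sum_{m\le M}v_m\Gamma_m)\otimes I+o(1)$. Recall that $v_m\asymp1/M$ in this range. By Lemma C.1, it suffices to show that the average $\bar\Gamma$ of these $\Gamma_m$ is bounded below.

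Let $D=D_{\lfloor M\rfloor}$. In (a), $\bar\Gamma=2(1-D(x_i-x_j))/\rho^2\gtrsim1$ by (3). In (b), put $D^+=D(x_i-x_{i'})+D(x_j-x_{j'})$. Then

$$\bar\Gamma=\begin{pmatrix}4+2D^+&0\\0&(4-2D^+)/\rho(t)^2\end{pmatrix}+O(1/M).$$

Indeed, the terms that couple $\mathcal I$ to $\mathcal J$ are values, first differences and second differences of $D$ on $[\pi/2,3\pi/2]$. By (3), they are $O(1/M)$, $O(\rho/M)$ and $O(\rho^2/M)$ respectively. Both diagonal entries are bounded below by (3). ∎

When $M$ is small there are too few phases, and we use a small generic rotation instead.

**Lemma C.3.** *Fix $c_1,c_2>0$, and suppose $\sigma\ge\kappa\ell^{-c_1}$ and $\varepsilon\le n^{-c_2}$. The law of the embedding is within $o(1)$ in total variation of a law under which, for all $i\ne j$ and $r>0$,*

$$\mathbb P(E_{ij}(r))\prec(r/\rho(|i-j|))^d+n^{-\omega(1)} .$$

**Proof.** If $M\ge\ell^{c_0}$, use Lemma C.2(a). Otherwise, Proposition B.4 gives a deterministic $M_0\prec1$, which we take at least $\ell$, with $\sum_{m>M_0}\|C_m\|_F^2\le1/\ell$ w.o.p. Let $M_1=\lceil\ell M_0\rceil$.

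On the $2M_1$ coordinates of frequency at most $M_1$, take the map that rotates each frequency plane by an angle $\vartheta$. Conjugate it by an independent Haar element of $O(2M_1)$, and extend the result $R$ by the identity. Given $R$, the matrix $RXR^T$ has the Gaussian law of $X$ with mean $RAR^T$. The two laws differ in total variation by at most

$$\|RAR^T-A\|_F/\sigma\lesssim\vartheta\kappa M_1^{5/2}/\sigma .$$

We choose $\vartheta$ to be a negative power of $\ell$ that makes this $o(1)$.

Let $\bar C$ stack $C_1,\dots,C_{M_1}$, and let $v=(e(mx_i)-e(mx_j))_{m\le M_1}$. In the embedding of $RXR^T$, the difference $y_i-y_j$ is $\sqrt2\,\bar C^TR^Tv$ plus a term independent of $R$. Moreover

$$R^Tv=v\cos\vartheta+\|v\|\,\zeta\sin\vartheta,$$

where $\zeta$ is uniform on the unit sphere of $v^\perp$.

By (3), the frequencies $m\le M_0$ carry a fraction $O(1/\ell)$ of $\|v\|^2$. Hence $\|\bar C^Tv\|=o(\|v\|)$, and the restriction of $\bar C^T$ to $v^\perp$ has $d$ singular values $1-o(1)$. So $\bar C^T\zeta$ has density $O(M_1^{d/2})$. Since $\rho(|i-j|)\prec\|v\|$, the bound follows. ∎

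## D Proof of the Recovery Statements

### D.1 Theorem 3.1, part 1

**Small noise.** For $d=2$ and $\sigma\le\kappa$, Proposition B.4 gives

$$\sum_{m\ge2}\|C_m\|_F^2\prec\sigma^2/\kappa^2+\varepsilon^2\lesssim\sigma^2/\kappa^2 .$$

Random phases and Hoeffding's inequality give $\max_i\|y_i-\sqrt2C_1^Te(x_i)\|\prec\sigma/\kappa$. Suppose $\sigma\le\kappa\ell^{-c_1}$ with $c_1$ large. Then $C_1^TC_1=I+o(1)$, all angles are correct up to $o(1)$ and a common orthogonal map, and Algorithm 1 has error $o(n)$.

This proves the case $d=2$. Keeping two coordinates covers every $d$ in this range of $\sigma$.

**Larger noise.** Let $d\ge3$ and $\kappa\ell^{-c_1}\le\sigma\le\sigma_d\ell^{-C}$. Since $\gamma<3/4$, we have $\varepsilon\le n^{-c_2}$ for some $c_2>0$. Together with (1), this gives $M^2\varepsilon^{d-2}\le\ell^{-C}$. Since $\gamma>1/4$, we have $\varepsilon n/M\ge\ell^{-c_1}k^2/\sqrt n\to\infty$. Set

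$$h=\lfloor\varepsilon n/M\rfloor,\qquad N=n/h\asymp M/\varepsilon\ge n^{c_2}.$$

By (14), (H1) holds w.o.p. for $r=\ell^{c_3}\varepsilon$, where $c_3$ does not depend on $C$. We check (H2) and (H3) under the law of Lemma C.3, and on the event (H1).

Consider the net of multiples of $h$ in $[0,n)$. Call two net points *close* if their images are within $3r$. By (H1), rounding the endpoints of an edge down to the net gives a close pair. For $q\ge1$, there are $O(N)$ net pairs at distance in $[qh,(q+1)h)$. Each is close with probability $O_\prec(\varepsilon^d+q^{-d})$.

The expected number of close pairs with $q\ge N^{2/3}$ is

$$O_\prec(N^2\varepsilon^d+N^{-1/3})=O_\prec(M^2\varepsilon^{d-2}+N^{-1/3}).$$

This is $o(1)$ for large $C$. So (H2) holds with $w_1=2hN^{2/3}$, with probability tending to one.

The close pairs with $N^{1/6}\le q<N^{2/3}$ span arcs of expected total length

$$O_\prec\Big(w_1N^2\varepsilon^d+hN\sum_{q\ge N^{1/6}}q^{1-d}\Big)=O_\prec(nN^{-1/6}).$$

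By Markov's inequality, this length is at most $nN^{-1/7}$ with probability tending to one.

Now take a walk of at most $\lceil w_1/h\rceil$ edges. Its edges of length at most $2hN^{1/6}$ span a total length $O(nN^{-1/6})$. The arcs of its longer edges lie within $h$ of the arcs just counted. The union of all these arcs joins the endpoints of the walk. Hence (H3) holds with $w_2=O(nN^{-1/7})$, and Lemma 4.1 applies. ∎

### D.2 Theorem 3.2, part 1

If $M$ is below the polylogarithmic bound required in Proposition 3.3, then $\sigma\prec\sigma_2$. Since $\sigma_3/\sigma_2$ is a positive power of $n$, Theorem 3.1 applies to the first three coordinates.

Otherwise, take $C$ so large that the error in Proposition 3.3(2) is at most $(1-\theta^2)/5$. Run Algorithm 2 with $r^2=d(1+\theta^2)$. Pairs with $\psi\ge3/4$ are adjacent, and pairs with $\psi\le1/4$ are not. Lemma 4.1 applies with $h=\lfloor w_*/2\rfloor$, $w_1=3w_*$ and $w_2=\lceil w_1/h\rceil w_1$. The error is $O(n/M)=o(n)$. ∎

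## E Proof of the Impossibility Statements

### E.1 Exchanging two items

Fix $(i,j)\in\mathcal I\times\mathcal J$. Let $v=(\mathbf e_i-\mathbf e_j)/\sqrt2\in\mathbf 1^\perp$, in the basis of positions. The reflection $\tau=I-2vv^T$ is the transposition of $i$ and $j$. Conjugating $X$ by $\tau$ can change its likelihood greatly, so we look for a smaller move with the same effect on the embedding.

Let $P$ be the projection on the span of $u_1,\dots,u_d$. Write

$$v=u\sin\chi+w\cos\chi,$$

with unit vectors $u\in\operatorname{ran}P$ and $w\in\ker P$, and $0<\chi<\pi/2$. Then $\sin\chi=\|y_i-y_j\|/\sqrt{2n}$. Define

$$R=\tau(I-2ww^T),\qquad\Psi_{ij}(X)=RXR^T .$$

The map $R$ is a rotation by $2\chi$ in the plane of $u$ and $w$. It satisfies $Ru_\alpha=\tau u_\alpha$ for $\alpha\le d$. So $\Psi_{ij}$ keeps the eigenvalues and exchanges $y_i$ with $y_j$.

The map $\Psi_{ij}$ is an involution, because the vector $w$ attached to $\Psi_{ij}(X)$ is $-\tau w$. It also preserves Lebesgue measure. Indeed, under that measure, given the eigenvalues and $u_1,\dots,u_d$, the other eigenvectors form a Haar frame of $\ker P$. The reflection $I-2ww^T$ preserves this conditional law, and conjugation by $\tau$ is a fixed isometry.

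Let $\mathsf p(X)\propto\exp(-\|X-A\|_F^2/4\sigma^2)$ be the density of $X$. Let $Z(r)$ count the pairs in $\mathcal I\times\mathcal J$ for which $E_{ij}(r)$ holds.

**Lemma E.1.** *Suppose $Z(r)\to\infty$ in probability. Suppose also that, with probability tending to one, $\mathsf p(\Psi_{ij}X)\ge\mathsf p(X)/2$ for all pairs counted by $Z(r)$. Then every estimator based on the $d$-LE has error greater than $n/20$ with probability tending to one.*

**Proof.** Let $f(X)$ be the probability, given $X$, that the error is at most $n/20$. Since $\pi^*$ is uniform, $f(\Psi_{ij}X)$ is the probability, given $X$, that $\hat\pi$ has error at most $n/20$ relative to $\tau\pi^*$.

These events are disjoint for distinct transpositions $\tau,\tau'$. Otherwise some rotation or reflection $g$ satisfies $|g\tau(x)-\tau'(x)|\le n/10$ for all $x$. All but four positions are fixed by both transpositions, so $g$ moves every position by at most $n/10+4$. Thus $|\tau(x)-\tau'(x)|\le n/5+4$ for all $x$. But $\tau$ moves some position fixed by $\tau'$ by at least $n/4$, a contradiction. Hence $\sum_{i,j}f(\Psi_{ij}X)\le1$.

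Let $\mathcal A$ be the event in the second hypothesis. Changing variables by $\Psi_{ij}$,

$$\mathbb E[\mathbf 1_{\mathcal A}Zf]\le2\sum_{i,j}\int f(X)\,\mathsf p(\Psi_{ij}X)\,dX=2\sum_{i,j}\mathbb Ef(\Psi_{ij}X)\le2 .$$

So $\mathbb Ef\le\mathbb P(\mathcal A^c)+\mathbb P(Z<t)+2/t$ for every $t>0$. ∎

**Lemma E.2.** *Let $r\le\sqrt n$ and $[X,A]=XA-AX$. W.o.p., every pair counted by $Z(r)$ satisfies*

$$\Big|\log\frac{\mathsf p(\Psi_{ij}X)}{\mathsf p(X)}\Big|\prec\frac{r}{\sigma^2n}\max_{\alpha\le d}\|[X,A]u_\alpha\|+\frac{r^2}{\sigma^2n}\big(\|Au\|+\|Aw\|\big)\|X\| .$$

**Proof.** Write $R=e^{2\chi S}$ with $S=\pm(wu^T-uw^T)$, and let $X_t=e^{tS}Xe^{-tS}$. The log ratio is $\langle A,X_{2\chi}-X\rangle/2\sigma^2$, and $\chi\lesssim r/\sqrt n$. We expand it to second order.

The second derivative of $\langle A,X_t\rangle$ is $-\langle[S,A],[S,X_t]\rangle$. Since $S$ has rank two, this is $O((\|Au\|+\|Aw\|)\|X\|)$.

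As $[X,A]$ is antisymmetric, the first derivative at zero has absolute value

$$2|u^T[X,A]w|=2|v^T[X,A]u|/\cos\chi .$$

Conjugating $X$ by $O=\bigoplus_mO_m$ preserves its law and sends $[X,A]u_\alpha$ to $\pm O[X,A]u_\alpha$. The component of $v$ at each frequency has norm at most $2/\sqrt n$. Hoeffding's inequality therefore gives $|v^T[X,A]u_\alpha|\prec\|[X,A]u_\alpha\|/\sqrt n$ w.o.p. Finally, $u$ is a unit combination of the $d\le\ell^2$ vectors $u_\alpha$. ∎

### E.2 Theorem 3.2, part 2

Let $z=\sigma\sqrt n\ge(1+\delta)\nu_1$. We first show that $A$ is small on the range of $P$.

On $\mathbf 1^\perp$, put $A'=A+\frac\delta2|A|$, where $|A|=(A^2)^{1/2}$. Then $z-A'\succeq czI$. For a standard Gaussian vector $g$, the increments of $x^TWx$ on the unit sphere are dominated in $L^2$ by those of $2g^Tx$. The Sudakov–Fernique inequality gives

$$\mathbb E\lambda_{\max}(A'+\sigma W)\le\mathbb E\max_{\|x\|=1}(x^TA'x+2\sigma g^Tx)\le z+\sigma^2\operatorname{Tr}(z-A')^{-1}\le2z+O(\ell).$$

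The second step completes the square, and the third uses $\sum_j|a_j|\lesssim n\ell$. By Gaussian concentration, $\lambda_{\max}(A'+\sigma W)\le2z+O(zk^{-1/2})$ w.o.p.

Next, compress $X$ to the frequencies $m>n/\sqrt k$. This space has dimension $n'=n(1-O(k^{-1/2}))$, and $A$ has norm $O(\sqrt k)$ on it. By eigenvalue rigidity (Erdős, Yau and Yin, 2012), the top $\ell^2$ eigenvalues of a GOE matrix of size $n'$ exceed $2\sqrt{n'}-1$ w.o.p. Hence $\lambda_d\ge2z-O(zk^{-1/2})$.

For a unit vector $u\in\operatorname{ran}P$, we conclude that

$$\tfrac\delta2\,u^T|A|u\le\lambda_{\max}(A'+\sigma W)-\lambda_d\lesssim zk^{-1/2},\qquad\text{so}\qquad\|Au\|\lesssim zk^{-1/4}.$$

Take $r=8\sqrt d$. Since $\|Av\|\lesssim\sqrt k$, each counted pair also has $\|Aw\|\lesssim zk^{-1/4}$. Moreover $\|X\|\lesssim z$ and $[X,A]u_\alpha=(X-\lambda_\alpha)Au_\alpha$. The bound in Lemma E.2 is thus $O_\prec(k^{-1/4})=o(1)$.

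Finally, $\sum_i\|y_i\|^2=nd$, so at most $n/16$ points have norm above $4\sqrt d$. Hence $Z(r)\ge(n/8)^2$, and Lemma E.1 applies. ∎

### E.3 Theorem 3.1, part 2

By E.2 we may assume $\sigma_d\ell^C\le\sigma\le2\sigma_\infty$. Then $\varepsilon\lesssim1$, and (1) gives $M^2\varepsilon^{d-2}\ge\ell^C$. In particular $M\gtrsim\ell^{C/2}$.

W.o.p., $\|X\|\lesssim k$ and $\|[X,A]\|=\sigma\|[W,A]\|\lesssim\sigma k\sqrt n$. The bound in Lemma E.2 becomes $O_\prec(r/\varepsilon+r^2/\varepsilon^2)$. It is $o(1)$ for $r=\varepsilon\ell^{-c_4}$, where $c_4>0$ does not depend on $C$. It remains to show that $Z=Z(r)\to\infty$. We use the second moment method under $\mathbb P_C$. The errors $n^{-\omega(1)}$ are negligible, since $r\ge n^{-O(1)}$.

Parseval's identity and Proposition B.4 give

$$\sum_{t\in\mathbb Z_n}\|K(t)\|_F^2=\frac n2\sum_m\|Q_m\|_F^2\prec\frac nM .$$

Call a pair $(i,j)$, or a quadruple $(i,j,i',j')$, *regular* if $\|K\|\le1/\ell$ at every difference of two of its indices. All but a fraction $O_\prec(1/M)$ of the pairs and quadruples are regular.

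Let $p_r=(4\pi)^{-d/2}\operatorname{vol}\{x\in\mathbb R^d:\|x\|\le r\}\asymp r^d$. Since $r\to0$, Lemma C.1 shows that a regular pair is in contact with probability $(1+o(1))p_r$. Likewise, both pairs of a regular quadruple are in contact with probability $(1+o(1))p_r^2$. Therefore

$$\mathbb E_CZ\ge(1-o(1))|\mathcal I|^2p_r,\qquad\mathbb E_CZ^2\le(1+o(1))|\mathcal I|^4p_r^2+\mathcal R,$$

where $\mathcal R$ is the contribution of the irregular quadruples, including the diagonal ones. We show that $\mathcal R=o(n^4r^{2d})$.

If $\sigma>\sigma_\infty/2$, then $M$ is at least a positive power of $n$, while $1/r\prec1$. The trivial bound $\mathcal R\prec n^4/M$ suffices.

If $\sigma\le\sigma_\infty/2$, we use Lemma C.2 with $t=\max(|i-i'|,|j-j'|)$. The irregular quadruples with $t\ge n/M$ contribute $O_\prec(n^4r^{2d}/M)$. Since $d\ge2$, the others contribute at most a constant times

$$n^2r^d\Big(1+\sum_{t=1}^{n}t\min\Big(1,\frac{rn}{Mt}\Big)^d\Big)\lesssim\ell\,n^2r^d\Big(1+\frac{r^2n^2}{M^2}\Big).$$

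We have $n\varepsilon\ge M$, because $\gamma>1/4$. Hence

$$\frac{\mathcal R}{n^4r^{2d}}\prec\frac1M+\frac1{n^2\varepsilon^d}+\frac1{M^2\varepsilon^{d-2}}\le\frac1M+\frac2{M^2\varepsilon^{d-2}} .$$

For large $C$, this makes $\mathcal R=o(n^4r^{2d})$.

In both cases $\operatorname{Var}_CZ=o((\mathbb E_CZ)^2)$. Also $\mathbb E_CZ\gtrsim n^2r^d\ge\ell^{-c_4d}M^2\varepsilon^{d-2}\to\infty$. Chebyshev's inequality gives $Z\to\infty$ in probability, and Lemma E.1 completes the proof. ∎
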